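\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Rate Region for Indirect Multiterminal Source Coding in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), an edge server needs an unbiased estimate of a global gradient of which each edge device sees only a noisy copy.
Zhang, Tao and Wang modelled this task as a quadratic vector Gaussian CEO problem with an unbiasedness constraint and gave its rate region.
This paper gives a short, self-contained proof of their theorem, for any number of devices and dimensions and arbitrary variances.
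The converse works directly on the block code: the scores of the messages are orthogonal, and truncating their cumulative Fisher information produces a corner point of the region.
It needs no entropy power inequality, de Bruijn identity, single-letterization or optimality conditions.
For achievability, one extra bit per device makes a Poisson matching code exactly unbiased.
The original formulation needs one repair, because no deterministic finite-rate code is exactly unbiased.
We prove the theorem with exact unbiasedness and a shared random seed, and deduce it for deterministic codes with vanishing bias.
\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, edge devices send compressed local gradients to an edge server, which uses them to estimate the global gradient.
The usual convergence guarantees ask that this estimate be unbiased and have bounded variance.
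Zhang, Tao and Wang \cite[Theorem 2]{ztw} gave the rates needed for this task when the gradients are Gaussian vectors with independent components.
Their proof, which appears in full in \cite{ztwx}, uses the Berger--Tung scheme \cite{berger}, adapts the converse of the classical Gaussian CEO problem \cite{vb}, and then extends the scalar result to vectors.

The existing converses for the classical problem follow two routes.
The first, due to Oohama \cite{oohama98,oohama05} and to Prabhakaran, Tse and Ramchandran \cite{ptr}, is built on the entropy power inequality, and it is the one followed in \cite{ztw,ztwx}.
Wang, Chen and Wu \cite{wcw} avoid that inequality, but only for the sum rate.
The second route uses Fisher information \cite{eu,wc,xw}, and the work closest to ours is that of Ekrem and Ulukus \cite{eu}.
They evaluate the single-letter outer bound of \cite{wa} by means of the de Bruijn identity and the relation between Fisher information and mean squared error.
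To finish the scalar case, they import from earlier work the fact that an optimizer meets the distortion constraint with equality.
Independent components need a separate argument, since their general bound is not tight there.
Xu and Wang \cite{xw} handle general covariance matrices, which we do not consider, through a spectral analysis of the Karush--Kuhn--Tucker conditions and a perturbation argument.

This paper proves the theorem of \cite{ztw} without assuming any coding theorem or any result on the CEO problem.
The contributions are as follows.
\begin{itemize}
\item\emph{Converse:}
We read the parameters of the region off the code, as the Fisher information that each message carries about each dimension.
These quantities add by orthogonality, and the only inequality needed beyond the standard ones is Stam's inequality on the real line, whose short proof is included.
An explicit truncation replaces the analysis of an optimizer, and one chain rule treats all dimensions together.

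\item\emph{Achievability:}
We sample the Gaussian test channels exactly, so that typicality, discretization and the Markov lemma are not needed.
One further bit per device and block cancels the bias caused by decoding errors.
Shared randomness is unavoidable here (Remark~\ref{rem:seed}).
\end{itemize}

The simplification lies in how known tools are combined.
Our parameters are block versions of those in \cite{eu}, where bounding entropy by Fisher information is also the central idea.
The formula for the score of a message is classical; see \cite{bho} for its use in distributed estimation.
Step 3 of the converse, where unbiasedness enters, is from \cite{ztw,ztwx}, and the corner points are those of \cite{czbw,ztwx}.
The code is based on the Poisson matching lemma of Li and Anantharam \cite{la}, who also applied it to the Berger--Tung bound.
The extra bit is an unbounded version of the correlated sampling estimator of Mayekar, Jha, Suresh and Tyagi \cite{mjst}.

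\section{Multi-terminal Source Coding Problem in FL}

\subsection{Gradient Distribution}
Let $\mathcal K=\{1,\dots,K\}$ index the devices.
A block of $n$ global gradients of dimension $P$ is written as $X=(X_1,\dots,X_P)$, where $X_p\in\R^n$ collects dimension $p$.
Device $k$ observes $Y_k=X+N_k$, with $N_k=(N_{k,1},\dots,N_{k,P})$.
The vectors
\[
X_p\sim\mathcal N(0,\sigma_{X_p}^2I_n),\qquad N_{k,p}\sim\mathcal N(0,\sigma_{k,p}^2I_n)
\]
are independent, and all variances are positive.
We put $a_p=1/\sigma_{X_p}^2$.
Logarithms are natural, $u[i]$ is the $i$-th entry of $u$, and subscripts such as $X_{<p}$ denote the corresponding tuples.

\subsection{Problem Formulation}
A code has a shared seed $\omega$ independent of all gradients, messages $M_k=\phi_k(Y_k,\omega)$ in finite sets $\mathcal C_k$, and an estimate $\hat X=\psi(M_1,\dots,M_K,\omega)$.
We call $R=(R_1,\dots,R_K)$ achievable at distortion $D$ if some code, of some length $n$, satisfies
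\begin{equation}
\log|\mathcal C_k|\le nR_k\ \ (k\in\mathcal K),\qquad
\E\|\hat X-X\|^2\le nD,\qquad
\E[\hat X\mid X=x]=x\ \ \text{for all }x.
\label{eq:code}
\end{equation}
The rate region $\mathcal R_\star(D)$ is the closure of the set of such $R$.

\begin{remark}\label{rem:seed}
This is the definition of \cite{ztw}, except that no seed appears there.
Without a seed, $\hat X$ takes finitely many values, so $\E[\hat X\mid X=x]$ is bounded in $x$ and no code satisfies \eqref{eq:code}.
Private randomness fails for the same reason; see \cite{jgc} for a similar obstruction for one-bit codes.
Read literally, the theorem of \cite{ztw} is therefore false whenever its region is nonempty.
One must either allow a seed or relax the unbiasedness.
Theorem~\ref{thm:main} takes the first course and Corollary~\ref{cor:det} the second, and both give exactly the region stated in \cite{ztw}.
\end{remark}

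\section{Rate Region Results}

\subsection{Main Theorem}
For $r_p=(r_{1,p},\dots,r_{K,p})\in\R_+^K$ we use throughout the change of variables
\begin{equation}
z_{k,p}=\frac{1-e^{-2r_{k,p}}}{\sigma_{k,p}^2},\qquad
r_{k,p}=-\frac12\log(1-\sigma_{k,p}^2z_{k,p}),\qquad
Z_{m,p}=\sum_{k\le m}z_{k,p}.
\label{eq:z}
\end{equation}
Let $\mathcal F_p(D_p)$ be the set of $r_p\in\R_+^K$ with $Z_{K,p}=1/D_p$.
For such $r_p$, let $\mathcal R_p(r_p)$ be the set of $(R_{1,p},\dots,R_{K,p})$ with
\begin{equation}
\sum_{k\in\mathcal A}R_{k,p}\ \ge\ \sum_{k\in\mathcal A}r_{k,p}
+\frac12\log\frac{a_p+1/D_p}{a_p+\sum_{k\notin\mathcal A}z_{k,p}}
\qquad\text{for all }\mathcal A\subseteq\mathcal K.
\label{eq:region}
\end{equation}
In terms of Minkowski sums, the region of \cite{ztw} is
\[
\mathcal R_N(D)=\bigcup_{D_1+\dots+D_P\le D}\ \sum_{p=1}^P\mathcal Q_p(D_p),
\qquad\text{where}\quad
\mathcal Q_p(D_p)=\bigcup_{r_p\in\mathcal F_p(D_p)}\mathcal R_p(r_p).
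\]

\begin{theorem}\label{thm:main}
$\mathcal R_\star(D)=\mathcal R_N(D)$ for every $D>0$.
\end{theorem}

\begin{remark}\label{rem:convex}
The set $\sum_p\mathcal Q_p(D_p)$ is upward closed, meaning that increasing a rate does not leave it.
It is convex, because in the variables $z_{k,p}$ the constraint defining $\mathcal F_p(D_p)$ is linear and the right side of \eqref{eq:region} is convex.
The parameters that certify membership of a point $R$ obey $0\le r_{k,p}\le R_{k,p}\le R_k$ (take $\mathcal A=\{k\}$) and $(\sum_k\sigma_{k,p}^{-2})^{-1}\le D_p\le D$.
By compactness, both $\sum_p\mathcal Q_p(D_p)$ and $\{(R,D):R\in\mathcal R_N(D)\}$ are closed.
\end{remark}

\subsection{Corner Points}
Fix an ordering of the devices and number them accordingly.
The \emph{corner point} $v(r_p)$ has coordinates
\begin{equation}
v_k(r_p)=r_{k,p}+\frac12\log\Big(1+\frac{z_{k,p}}{a_p+Z_{k-1,p}}\Big).
\label{eq:corner}
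\end{equation}
If $r_p\in\mathcal F_p(D_p)$, then $v(r_p)\in\mathcal R_p(r_p)$.
Indeed, adding $\sum_{l>k,\,l\notin\mathcal A}z_{l,p}$ to the denominator can only decrease \eqref{eq:corner}, and the sum over $k\in\mathcal A$ then telescopes to the right side of \eqref{eq:region}.
For a tail $\mathcal A=\{m+1,\dots,K\}$ nothing is added, so $v(r_p)$ meets \eqref{eq:region} with equality on tails.
Both halves of the proof use the following standard observation.

\begin{lemma}\label{lem:tail}
Let $\mathcal B\subseteq\R^K$ be closed, convex and upward closed, and let $R\in\R^K$.
Suppose that for every ordering there is $v\in\mathcal B$ with $\sum_{k>m}R_k\ge\sum_{k>m}v_k$ for $0\le m<K$.
Then $R\in\mathcal B$.
\end{lemma}
\begin{IEEEproof}
Otherwise some $\mu\in\R_+^K$ satisfies $\mu\cdot R<\mu\cdot v$ for all $v\in\mathcal B$.
Order the devices so that $\mu_1\le\dots\le\mu_K$, and put $\mu_0=0$.
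The point $v$ given for this ordering has $\mu\cdot(R-v)=\sum_{m=0}^{K-1}(\mu_{m+1}-\mu_m)\sum_{k>m}(R_k-v_k)\ge0$, a contradiction.
\end{IEEEproof}

\section{Converse}\label{sec:converse}
We first recall Stam's inequality \cite{stam} on the line, with its proof by monotone transport (cf.\ \cite{ce}).

\begin{lemma}\label{lem:stam}
If $\xi$ has a positive $C^1$ density $f$ on $\R$, finite entropy, and finite Fisher information $J=\int (f')^2/f$, then $h(\xi)\ge\frac12\log(2\pi e/J)$.
\end{lemma}
\begin{IEEEproof}
Let $\tau$ be the increasing map for which $\tau(\xi)$ is standard normal, so that $f=\tau'e^{-\tau^2/2}/\sqrt{2\pi}$.
Then $h(\xi)=\frac12\log(2\pi e)-\E\log\tau'(\xi)\ge\frac12\log(2\pi e)-\log\E\tau'(\xi)$.
Integration by parts and Cauchy--Schwarz give $\E\tau'(\xi)=-\int\tau f'\le\sqrt J$.
The boundary terms vanish along suitable sequences because $\tau f$ is integrable.
\end{IEEEproof}

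Fix a code satisfying \eqref{eq:code} and an ordering of the devices.
In this section all entropies, informations and conditional laws are also conditioned on $\omega$, while $\E$ without a bar averages over everything.
Given $X$, the messages are independent.
Differentiating the Gaussian density of $Y_k$ under the integral sign shows that the score of message $k$ is
\[
S_{k,p}:=\nabla_{x_p}\log\Pr(M_k=c\mid X=x)\Big|_{(x,c)=(X,M_k)}
=\sigma_{k,p}^{-2}\,\E[N_{k,p}\mid X,M_k].
\]
Put
\[
D_p=\tfrac1n\E\|\hat X_p-X_p\|^2,\qquad
z_{k,p}=\tfrac1n\E\|S_{k,p}\|^2,\qquad
h_{m,p}=\tfrac1n h(X_p\mid M_{\le m},X_{<p}),
\]
and define $r_{k,p}$ and $Z_{m,p}$ by \eqref{eq:z}.
Since the messages take finitely many values, $D_p>0$ and all entropies below are finite.

\emph{Step 1: The noise.}
The estimate $\sigma_{k,p}^2S_{k,p}$ of $N_{k,p}$ has mean squared error $\sigma_{k,p}^2(1-\sigma_{k,p}^2z_{k,p})$ per entry.
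Gaussians maximize entropy for a given second moment, so
\begin{equation}
H(M_k\mid X)=h(N_k)-h(N_k\mid X,M_k)\ \ge\ n\sum_p r_{k,p}.
\label{eq:noise}
\end{equation}
In particular, each $r_{k,p}$ is finite.

\emph{Step 2: The first $m$ messages.}
By Bayes' rule, the density of $X$ given $M_{\le m}$ is smooth, positive and at most a constant times the prior density.
Its logarithmic gradient in $x_p$, evaluated at $X$, is
\[
-a_pX_p+S_{1,p}+\dots+S_{m,p}.
\]
Given $X$, the scores are independent and centred.
These $m+1$ terms are therefore orthogonal, and their sum has mean square $n(a_p+Z_{m,p})$.
This mean square equals $\sum_i\E J_i$, where $J_i$ is the Fisher information of the law of $X_p[i]$ given $M_{\le m}$ and all other entries of $X$.
Expand $h_{m,p}$ by the chain rule and condition each term on all other entries.
Lemma~\ref{lem:stam} and Jensen's inequality give
\begin{equation}
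h_{m,p}\ \ge\ \frac1n\sum_{i=1}^n\E\Big[\frac12\log\frac{2\pi e}{J_i}\Big]\ \ge\ \frac12\log\frac{2\pi e}{a_p+Z_{m,p}},\qquad 0\le m\le K.
\label{eq:lower}
\end{equation}

\emph{Step 3: All messages.}
Unbiasedness implies
\begin{equation}
\E\langle\hat X_p-X_p,\,X_p\rangle=0.
\label{eq:orth}
\end{equation}
Hence $\hat X_p/(1+a_pD_p)$ estimates $X_p$ with mean squared error $1/(a_p+1/D_p)$ per entry, and
\begin{equation}
h_{K,p}\ \le\ \frac12\log\frac{2\pi e}{a_p+1/D_p}.
\label{eq:upper}
\end{equation}

\emph{Step 4: Truncation.}
Comparing \eqref{eq:upper} with \eqref{eq:lower} at $m=K$ gives $Z_{K,p}\ge1/D_p$.
Define $z'_{k,p}$, and hence $r'_{k,p}$, by the partial sums
\[
Z'_{m,p}=\min\{Z_{m,p},\,1/D_p\}.
\]
Then $0\le r'_{k,p}\le r_{k,p}$ and $r'_p\in\mathcal F_p(D_p)$.
Moreover,
\[
h_{m,p}-h_{K,p}\ \ge\ \frac12\log\frac{a_p+1/D_p}{a_p+Z'_{m,p}}.
\]
This follows from \eqref{eq:lower} and \eqref{eq:upper} if $Z_{m,p}\le1/D_p$, and otherwise it only says that conditioning reduces entropy.
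By the chain rule in $p$ and \eqref{eq:noise},
\begin{align*}
\sum_{k>m}R_k\ \ge\ \frac1nH(M_{>m}\mid M_{\le m})
&=\frac1n\sum_{k>m}H(M_k\mid X)+\frac1nI(X;M_{>m}\mid M_{\le m})\\
&\ge\sum_p\Big(\sum_{k>m}r'_{k,p}+h_{m,p}-h_{K,p}\Big)
\ \ge\ \sum_{k>m}\sum_p v_k(r'_p).
\end{align*}
The point $\sum_pv(r'_p)$ lies in $\sum_p\mathcal Q_p(D_p)$, and this set does not depend on the ordering.
Lemma~\ref{lem:tail} and Remark~\ref{rem:convex} give $R\in\sum_p\mathcal Q_p(D_p)\subseteq\mathcal R_N(D)$.
As $\mathcal R_N(D)$ is closed, $\mathcal R_\star(D)\subseteq\mathcal R_N(D)$.\hfill$\blacksquare$

\section{Achievability}\label{sec:ach}
Codes for the separate dimensions can be repeated to a common length and run in parallel, with independent seeds.
Rates and distortions add, and unbiasedness is kept.
So we take $P=1$ and drop the index $p$.
The set $\mathcal R_\star(D)$ is closed, upward closed and, by time sharing, convex.
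By Lemma~\ref{lem:tail}, it suffices to show that it contains the corner point $v=v(r)$ for each $r\in\mathcal F(D)$ and each ordering.
Since $v$ is continuous in $r$, we may increase every $r_k$ slightly.
It thus remains to achieve any rates $R_k>v_k$ when all $z_k>0$ and $Z_K>1/D$.

\emph{Step 1: The test channels.}
Let $U_k$ be $Y_k$ plus independent Gaussian noise of variance $1/z_k-\sigma_k^2>0$ per entry.
Then
\[
\bar X=\frac1{Z_K}\sum_k z_kU_k
\]
is unbiased, and $\E\|\bar X-X\|^2=n/Z_K<nD$.
Let $f_k(\cdot\mid Y_k)$ and $q_k(\cdot\mid U_{<k})$ be the conditional densities of $U_k$.
Both are Gaussian, and $\Lambda_k=\log[f_k(U_k\mid Y_k)/q_k(U_k\mid U_{<k})]$ is a sum of $n$ i.i.d.\ quadratic polynomials in Gaussian variables, each with mean
\[
\frac12\log\frac{1/z_k+1/(a+Z_{k-1})}{1/z_k-\sigma_k^2}=v_k.
\]
Their moment generating function is finite near $0$.
So, with $L_k=\lfloor e^{nR_k}/2\rfloor$ and a small fixed $s\in(0,1)$, the quantity $L_k^{-s}\,\E e^{s\Lambda_k}$ is exponentially small in $n$.

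\emph{Step 2: Poisson matching \cite{la}.}
For each $k$, the seed contains an independent unit-rate Poisson process $\Pi_k$ on $\R^n\times(0,\infty)$ whose points carry independent uniform labels in $\{1,\dots,L_k\}$.
Device $k$ selects the point $(u,t)$ minimizing $t/f_k(u\mid Y_k)$, sets $U_k=u$, and sends its label.
For $k=1,\dots,K$ in turn, the server selects the point with that label minimizing $t/q_k(u\mid\hat U_{<k})$, and sets $\hat U_k=u$.
For any density $f$ the set $\{(u,t):t/f(u)<b\}$ has volume $b$, so the minimizers exist and are unique almost surely.

We use Mecke's formula \cite[Theorem 4.1]{lp}: for a Poisson process $\Pi$ of intensity $\nu$ and measurable $F\ge0$, $\E\sum_{y\in\Pi}F(y,\Pi\setminus\{y\})=\int\E F(y,\Pi)\,\nu(dy)$.
Suppose that the device and the server use fixed densities $f$ and $q$, with $L$ labels.
A point placed at $(u,t)$ is selected by the device with probability $e^{-t/f(u)}$, and by both parties with probability at least $e^{-t/f(u)-t/(Lq(u))}$.
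Integrating over $t$, we see that the device's choice has density $f$, and that the two choices differ with probability at most
\[
\int f\,\frac{f}{f+Lq}\,du\ \le\ \int f\Big(\frac{f}{Lq}\Big)^{s}du.
\]
Now $\Pi_k$ is independent of the gradients and of $U_{<k}$.
Hence, given the gradients, the $U_k$ have exactly the law of Step 1.
At its first error the server is using the correct density $q_k(\cdot\mid U_{<k})$, so the probability of any error is at most $\sum_kL_k^{-s}\,\E e^{s\Lambda_k}$.
Let $V_k$ be $\hat U_k$ with its entries clipped to $[-n,n]$.
Since $U_k$ is Gaussian, $\Pr(V_k\ne U_k)$ is still exponentially small.

\emph{Step 3: One bit removes the bias.}
For each $k$, the seed also contains an independent uniform index $i_k\in\{1,\dots,n\}$ and an independent threshold $\theta_k$ with density $1/(\pi(1+\theta^2))$.
Device $k$ sends the bit $\mathbf 1\{\theta_k<U_k[i_k]\}$, so that $|\mathcal C_k|=2L_k\le e^{nR_k}$.
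With $e_i$ the $i$-th unit vector, the server outputs
\[
\hat X=\frac1{Z_K}\sum_kz_k\tilde U_k,\qquad
\tilde U_k=V_k+n\pi(1+\theta_k^2)\big(\mathbf 1\{\theta_k<U_k[i_k]\}-\mathbf 1\{\theta_k<V_k[i_k]\}\big)e_{i_k}.
\]
Averaging over $(i_k,\theta_k)$ alone gives
\[
\E_{i_k,\theta_k}\tilde U_k=U_k,\qquad
\E_{i_k,\theta_k}\|\tilde U_k-U_k\|^2\le\E_{i_k,\theta_k}\|\tilde U_k-V_k\|^2
=n\pi\sum_{i=1}^n\Big|\int_{V_k[i]}^{U_k[i]}(1+\theta^2)\,d\theta\Big|.
\]
The last expression is bounded by a fixed polynomial in $n$ and $\|U_k\|$.
So $\hat X$ is integrable given $X=x$, and $\E[\hat X\mid X=x]=\E[\bar X\mid X=x]=x$ for every $x$.
The same expression vanishes unless $V_k\ne U_k$, so by Cauchy--Schwarz its expectation tends to $0$.
Therefore $\frac1n\E\|\hat X-X\|^2\to1/Z_K<D$, and \eqref{eq:code} holds for large $n$.
This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Communication Cost of Federated Learning}
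We record two consequences, neither of which is needed above.

\subsection{Sum-rate-distortion Function}
\begin{corollary}[{\cite[Corollary 1]{ztw}}]
If $\sigma_{X_p}^2=\sigma_X^2/P$ and $\sigma_{k,p}^2=\sigma_N^2/P$ for all $k$ and $p$, and $D>\sigma_N^2/K$, then
\[
\min_{R\in\mathcal R_\star(D)}\sum_kR_k
=\frac P2\log\Big(1+\frac{\sigma_X^2}{D}\Big)-\frac{PK}2\log\Big(1-\frac{\sigma_N^2}{KD}\Big).
\]
\end{corollary}
\begin{IEEEproof}
The least sum rate in $\mathcal R_p(r_p)$ is $\sum_kr_{k,p}+\frac12\log(1+\sigma_{X_p}^2/D_p)$, attained at a corner point.
By convexity it is smallest at $z_{k,p}=1/(KD_p)$.
The result is convex and decreasing in $D_p$, so $D_p=D/P$ is optimal.
\end{IEEEproof}

\subsection{Deterministic Codes}
Let $\mathcal R_{\rm det}(D)$ be the closure of the set of $R$ such that, for every $\epsilon>0$, some code without a seed meets the first two conditions in \eqref{eq:code} and has squared bias $\frac1n\E\|\E[\hat X\mid X]-X\|^2\le\epsilon$.

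\begin{corollary}\label{cor:det}
$\mathcal R_{\rm det}(D)=\mathcal R_N(D)$.
\end{corollary}
\begin{IEEEproof}
Section~\ref{sec:converse} uses unbiasedness only through \eqref{eq:orth}.
If the squared bias is at most $\epsilon$, then $a_p\E\langle\hat X_p,X_p\rangle/n=1+O(\sqrt\epsilon)$, and dividing $\hat X_p$ by this number restores \eqref{eq:orth}.
Thus $R\in\mathcal R_N(D+O(\sqrt\epsilon))$, and Remark~\ref{rem:convex} gives $\mathcal R_{\rm det}(D)\subseteq\mathcal R_N(D)$.

For the other inclusion we adapt Newman's method of sampling seeds \cite{newman}.
The codes of Section~\ref{sec:ach} have distortion strictly below the target, and their seed consists of independent parts $\omega_1,\dots,\omega_K$, of which device $k$ reads only $\omega_k$.
Repetition, parallel use and time sharing preserve these properties, so the rates of such codes approach every point of $\mathcal R_N(D)$.
Take one, with distortion $D'<D$.

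Append one extra sample, with global gradient $X^0$.
Device $k$ quantizes its observation of $X^0$ to a finite index $\ell_k$, so finely that redrawing the noise leaves $\ell_k$ unchanged with probability at most $\eta$.
Draw a table $\Omega=(\omega_{k,\ell})$ of independent copies of the seeds.
Device $k$ sends $\ell_k$, and the code is run on the $n$ original samples with the seeds $\omega_{k,\ell_k}$.
Let $\Delta=\hat X-X$, and let primes on $\Delta$ and $\ell_k$ denote a second run in which only the noises are redrawn.
Given all the indices, $\Delta$ and $\Delta'$ each have mean square $nD'$.
If $\ell_k\ne\ell'_k$ for all $k$, they are moreover independent and centred given $X$.
Hence
\[
\E\|\Delta\|^2=nD',\qquad
\E\big\|\E[\Delta\mid X,X^0,\Omega]\big\|^2=\E\langle\Delta,\Delta'\rangle\le K\eta\,nD'.
\]
For small $\eta$, independent of $n$, Markov's inequality gives a table with distortion at most $(D+D')/2$ and squared bias at most $\epsilon/2$.
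Fix this table and estimate $X^0$ by $0$.
The extra sample adds $O(1/n)$ to the rates, the distortion and the squared bias, and $n$ can be made large by first repeating the code.
\end{IEEEproof}

\section{Conclusion}
We gave a short proof of the rate region of Zhang, Tao and Wang.
The converse consists of two maximum-entropy bounds, Stam's inequality on the line and a truncation.
The achievability proof consists of Poisson matching and one correcting bit per device.
The region holds with exact unbiasedness when a seed is shared, and with vanishing bias when it is not.

\end{document}
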